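# A Note on Regret and Best Response Dynamics

Claude

*Autonomous unpublished manuscript*

Hopkins (1999) compared two kinds of dynamics near a fully mixed equilibrium of a symmetric game. If the game is negative or positive definite, perturbed best response dynamics with small noise agree on stability with positive definite adaptive dynamics. If it is constant sum, the former converge while the linearization of the latter has a center. We give a short proof that does not linearize the best response dynamics. Their stability and instability both come from one inequality for the regret of the equilibrium strategy. The argument gives global convergence in the stable cases and escape from a ball of fixed radius, for all small noise levels, in the unstable case. *Journal of Economic Literature* Classification Numbers: C72, D83.

*Key Words:* games; learning; best response; regret; mixed strategies.

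## 1. INTRODUCTION

This note is concerned with why learning by best response and evolutionary adjustment so often agree about a mixed equilibrium. Hopkins (1999, Proposition 1) made the agreement precise for the perturbed best response ($\overline{BR}$) dynamics and the positive definite adaptive (*PDA*) dynamics. A fully mixed equilibrium of a symmetric game, or its perturbed counterpart, is stable under both if the game is negative definite. It is unstable under both if the game is positive definite and noise is small. In a constant sum game it is asymptotically stable for the first and a center for the linearization of the second.

Two methods are in use. The first is linearization, as in Hopkins' article and in Sandholm (2010, Chapter 8). One differentiates the best response function by the inverse function theorem and applies a lemma on the eigenvalues of a product of definite matrices. One then follows these eigenvalues as the noise vanishes and invokes the principle of linearized stability. The proofs of instability under positive noise that we know of all linearize.

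The second method treats the stable cases with a Lyapunov function, namely the payoff gap between a best response and the *current* strategy (Hofbauer, 2000; Hofbauer and Hopkins, 2005; Hofbauer and Sandholm, 2009). Hadikhanloo et al. (2021, Theorems 4.1 and 4.2) give a compact version. This gap contains the payoff perturbation evaluated at the moving state. So the perturbation must be differentiated along the path, and the result signed by means of the optimality conditions and the monotonicity of its gradient.

Here we compare the best response with the *equilibrium* strategy instead. The resulting regret $W$ is a maximum of affine functions of the state, and the perturbation enters only their constant terms. This observation gives $\dot W\le -W$ in the stable cases, with no derivative of the perturbation and no first order condition. One further estimate gives $\dot W\ge W$ near equilibrium in the unstable case. None of the four steps of the linearization argument is needed, and both inequalities hold for the unperturbed best response (*BR*) dynamics as well.

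The function $W$ has been used for other dynamics. It is the Fenchel coupling of Mertikopoulos and Sandholm (2016), evaluated at the current payoff vector. Its logit form was used by Gao and Pavel (2017) and Leonardos et al. (2021) to prove convergence of discounted reinforcement learning, and our decay inequality is essentially theirs in different coordinates.¹ For the *PDA* dynamics we use the quadratic function of Hofbauer and Sigmund (1990). What we have not found in earlier work is the use of $W$ to prove instability, and the resulting proof of all cases of Hopkins' best response result from a single lemma.

¹ With linear payoffs, the payoff vector along a solution of the logit $\overline{BR}$ dynamics satisfies Gao and Pavel's score equation.

## 2. BEST RESPONSE DYNAMICS

Consider a symmetric game with an $n\times n$ payoff matrix $A$, where $n\ge2$. Let $S_n$ be the simplex of mixed strategies, let $\mathbb R^n_0=\{z:\sum z_i=0\}$, and let $P$ be the orthogonal projection onto $\mathbb R_0^n$. We call $A$ *negative definite*, *positive definite* or *constant sum* if $z\cdot Az$ is respectively negative, positive or zero for all nonzero $z\in\mathbb R^n_0$. Throughout, $q$ is a fully mixed Nash equilibrium, so that $PAq=0$.

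At noise level $\gamma\ge0$, the payoff to strategy $z$ against $x$ is

$$U(z,x)=z\cdot Ax+\gamma v(z). \tag{1}$$

The perturbation $v$ is as in Hopkins (1999). It is concave on $S_n$ and twice continuously differentiable in the interior, with negative definite Hessian along $\mathbb R_0^n$. Its slope is infinite at the boundary, so that for $\gamma>0$ the function $U(\cdot,x)$ has a unique maximizer, which is interior. This maximizer depends continuously on $x$.²

For any $\gamma\geq0$, a *best response* to $x$ is a maximizer of $U(\cdot,x)$ on $S_n$. The dynamics are

$$\dot x=b-x,\qquad b\text{ a best response to }x. \tag{2}$$

These are the $\overline{BR}$ dynamics when $\gamma>0$ and the *BR* dynamics when $\gamma=0$. A solution is a Lipschitz path in $S_n$ satisfying (2) for almost all $t\ge0$, and our statements apply to every solution. A rest point is *repelling* if it has a neighborhood in which no solution starting from another point remains forever. A repelling point is unstable.

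A *$\gamma$-equilibrium* is a strategy that is a best response to itself. For $\gamma>0$ we also call it a perturbed equilibrium, and one exists by Brouwer's theorem.

Write $\nabla v\in\mathbb R^n_0$ for the gradient of $v$ along the simplex. By concavity, an interior point $b$ is a best response to $x$ if and only if

$$PAx+\gamma\nabla v(b)=0. \tag{3}$$

Hopkins obtains a perturbed equilibrium near $q$ from Harsanyi's purification theorem. For definite games it can be found directly.

LEMMA 1. *If $A$ is negative or positive definite, then for all small $\gamma>0$ there is a $\gamma$-equilibrium $q'$ with $|q'-q|=O(\gamma)$.*

*Proof.* By definiteness, $PA$ restricted to $\mathbb R_0^n$ has an inverse $M$. Fix a closed ball about $q$ in the interior of $S_n$. For small $\gamma$ the map $x\mapsto q-\gamma M\nabla v(x)$ sends this ball into itself, so it has a fixed point $q'$. Then $|q'-q|=O(\gamma)$ and $PAq'=-\gamma\nabla v(q')$, which is (3) with $b=x=q'$. ■

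² On a small sphere about the maximizer, $U(\cdot,x)$ is strictly lower than at the center. This remains true when $x$ changes slightly, and concavity then keeps the new maximizer inside the sphere.

## 3. POSITIVE DEFINITE ADAPTIVE DYNAMICS

The evolutionary side of the comparison is the following class, which includes the replicator dynamics.

DEFINITION. A *PDA* dynamic is an equation

$$\dot x=Q(x)Ax, \tag{4}$$

where, on the interior of $S_n$, the matrix $Q(x)$ is continuously differentiable and symmetric, maps $\mathbb R^n$ into $\mathbb R_0^n$, and is positive definite on $\mathbb R^n_0$.

Its behavior near $q$ is well known. We include the proof to keep the note self-contained.

LEMMA 2. *Under any PDA dynamic, $q$ is asymptotically stable if $A$ is negative definite and repelling if $A$ is positive definite. If $A$ is constant sum, $q$ is a center for the linearized dynamic: a positive definite quadratic form is conserved, and all eigenvalues on $\mathbb R_0^n$ have zero real part.*

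*Proof.* Put $\xi=x-q$. The vector $Aq$ is orthogonal to the range of the symmetric matrix $Q(x)$, so $Q(x)Aq=0$. Thus (4) reads $\dot\xi=Q(x)A\xi$, with linearization $\dot\xi=Q(q)A\xi$. Let $G$ be the inverse of $Q(q)$ on $\mathbb R_0^n$. The form $E=\frac12\xi\cdot G\xi$ is positive definite, and

$$\dot E=Q(x)G\xi\cdot A\xi=\xi\cdot A\xi+o(|\xi|^2). \tag{5}$$

Hence, near $q$ and for some $c>0$, we have $\dot E\le-cE$ if $A$ is negative definite and $\dot E\ge cE$ if $A$ is positive definite. This gives the first two claims.

For the linearization the error term in (5) is absent, so $E$ is conserved if $A$ is constant sum. All its solutions are then bounded in both directions of time, which excludes eigenvalues with nonzero real part. ■

## 4. RESULTS

Fix $\gamma\ge0$ and a $\gamma$-equilibrium $p$. The regret from playing $p$ against $x$ is

$$W(x)=\max_{z\in S_n}U(z,x)-U(p,x).$$

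Clearly $W\ge0$ and $W(p)=0$. As a maximum of affine functions with bounded slopes, $W$ is Lipschitz. Given a state $x$ and a best response $b$ to it, write

$$\xi=x-p,\qquad d=b-p,$$

so that (2) becomes $\dot\xi=d-\xi$.

LEMMA 3. *We have*

$$W(x)\le d\cdot A\xi, \tag{6}$$

*and along any solution of (2), for almost all $t$,*

$$\dot W=d\cdot Ad-d\cdot A\xi. \tag{7}$$

*If $A$ is negative or positive definite and $p$ is interior, then $W$ vanishes only at $p$.*

*Proof.* Hold $b$ fixed. As a function of $y$, the difference $U(b,y)-U(p,y)$ is $d\cdot Ay$ plus a constant. It is at most $W(y)$, with equality at $y=x$. Therefore

$$W(y)\ge W(x)+d\cdot A(y-x)\qquad\text{for all }y\in S_n. \tag{8}$$

Taking $y=p$ gives (6).

Along a solution, $x(t)$ and $W(x(t))$ are Lipschitz and so differentiable at almost every $t$. At such a time take $x=x(t)$ and $y=x(t+h)$ in (8), divide by $h$, and let $h\to0$ from each side. This gives $\dot W=d\cdot A\dot x$, which is (7).

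Finally, if $W(x)=0$, then $p$ is a best response both to $x$ and to itself. When $p$ is interior, (3) gives $PA\xi=0$. So $\xi\cdot A\xi=0$, and definiteness forces $\xi=0$. ■

Equations (5) and (7) explain the theorem. The same quadratic form drives both kinds of dynamics, but best response adds a damping term $d\cdot A\xi\ge W$. The damping decides the outcome when the form is zero. When the form is positive and noise is small, it is too weak to matter near $q$.

PROPOSITION 1. *Let $q$ be a fully mixed Nash equilibrium of $A$.*

*(i) If $A$ is negative definite, $q$ is asymptotically stable under every PDA dynamic. For every $\gamma>0$ there is exactly one perturbed equilibrium, and it is globally asymptotically stable under the $\overline{BR}$ dynamics.*

*(ii) If $A$ is constant sum, $q$ is a center for every linearized PDA dynamic. The conclusion for the $\overline{BR}$ dynamics is the same as in (i).*

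*(iii) If $A$ is positive definite, $q$ is repelling under every PDA dynamic. There are $r,\rho,\gamma_0>0$ such that, for $0\le\gamma\le\gamma_0$, every $\gamma$-equilibrium $p$ with $|p-q|\le r$ is repelling under (2): no solution with $x(0)\ne p$ stays within distance $\rho$ of $p$ forever.*

By Lemma 1, in cases (i) and (iii) there are perturbed equilibria $q'$ tending to $q$ as $\gamma\to0$. The proposition applies to any such family for all small $\gamma$, so it contains Proposition 1 of Hopkins (1999).

*Proof.* The claims about *PDA* dynamics are Lemma 2.

(i) and (ii). Let $p$ be a $\gamma$-equilibrium. Since $d\cdot Ad\le0$, (6) and (7) give

$$\dot W\le-W,\qquad\text{so}\qquad W(x(t))\le e^{-t}W(x(0)). \tag{9}$$

For $\gamma>0$ the best response is unique, so $d$ is a continuous function of $x$ that vanishes wherever $W$ does. By compactness, $d$ is uniformly small where $W$ is small. Hence $d(t)\to0$ along every solution, and $\sup_t|d(t)|\to0$ as $x(0)\to p$. Both properties pass to

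$$\xi(t)=e^{-t}\xi(0)+\int_0^te^{s-t}d(s)\,ds.$$

Thus $p$ is globally asymptotically stable. In particular there is no other rest point.

(iii) Choose $a>0$ with $z\cdot Az\ge a|z|^2$ on $\mathbb R_0^n$. Choose $r>0$ so that the closed ball of radius $2r$ about $q$ lies in the interior of $S_n$, and let $L>0$ be a Lipschitz constant for $\nabla v$ on that ball. With $\|A\|$ the operator norm, set

$$\gamma_0=\frac a{2L},\qquad \rho=\frac{ar}{2\|A\|}.$$

Suppose $|\xi|\le\rho$. If $|d|\ge r$, then

$$d\cdot A\xi\le\|A\|\rho|d|\le\tfrac a2|d|^2.$$

If $|d|<r$, then $b$ and $p$ both lie in the ball. Subtracting their first order conditions (3) gives

$$d\cdot A\xi=-\gamma\, d\cdot\bigl(\nabla v(b)-\nabla v(p)\bigr)\le\gamma L|d|^2\le\tfrac a2|d|^2. \tag{10}$$

In either case $d\cdot Ad\ge2\,d\cdot A\xi$, and so by (7) and (6),

$$\dot W\ge d\cdot A\xi\ge W.$$

A solution staying within $\rho$ of $p$ would therefore satisfy $W(x(t))\ge e^tW(x(0))$ for all $t$. As $W$ is bounded, this requires $W(x(0))=0$. By Lemma 3, $x(0)=p$. ■

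Hopkins' second proposition is a result of Hofbauer (1995) on the *BR* dynamics, for which he sketches a separate argument. Here it is the case $\gamma=0$ of the same calculation. In the constant sum case we must add to Hopkins' statement the hypothesis that $q$ is isolated. A nonisolated equilibrium, such as any equilibrium of $A=0$, cannot be asymptotically stable.

PROPOSITION 2. *Under the BR dynamics, a fully mixed equilibrium $q$ is globally asymptotically stable if $A$ is negative definite, or if $A$ is constant sum and $q$ is an isolated Nash equilibrium. It is repelling if $A$ is positive definite.*

*Proof.* Take $\gamma=0$ and $p=q$. The last claim is contained in Proposition 1(iii). In the other cases (9) still holds, so by compactness it suffices that $W$ vanish only at $q$. For negative definite $A$ this is in Lemma 3. For constant sum $A$, the equality $W(x)=0$ gives $PAx=0$ by (3). The whole segment from $q$ to $x$ then consists of Nash equilibria, so $x=q$. ■

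As an illustration, take the Rock-Scissors-Paper game

$$A=\begin{pmatrix}0&\alpha&-\beta\\-\beta&0&\alpha\\ \alpha&-\beta&0\end{pmatrix},\qquad\alpha,\beta>0,$$

with the logit perturbation $v(z)=-\sum z_i\log z_i$. Here $z\cdot Az=\frac12(\beta-\alpha)|z|^2$ on $\mathbb R_0^3$. The point $p=(\frac13,\frac13,\frac13)$ is a $\gamma$-equilibrium for every $\gamma$, and the Hessian of $v$ there is $-3I$. For fixed $\gamma>0$, equation (7) and the equality in (10) give

$$\dot W=\Bigl(\frac{\beta-\alpha}2-3\gamma\Bigr)|d|^2+o(|d|^2)$$

near $p$. When $\beta>\alpha$, the equilibrium therefore repels for $\gamma<(\beta-\alpha)/6$ and is asymptotically stable for $\gamma>(\beta-\alpha)/6$.

Asymmetric constant sum games, such as Matching Pennies, need no new argument. Let the players have payoff matrices $A$ and $B$. Use the state space $S_n\times S_m$, the sum of the two perturbations, and the matrix

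$$\begin{pmatrix}0&A\\B&0\end{pmatrix},$$

whose quadratic form vanishes on $\mathbb R_0^n\times\mathbb R_0^m$. The proofs of (6), (7) and the $\overline{BR}$ part of Proposition 1(ii) use nothing about the state space beyond compactness and convexity. So for every $\gamma>0$ the perturbed equilibrium is unique and globally asymptotically stable, as Hofbauer and Hopkins (2005) showed with the gap function.

## 5. CONCLUSION

In definite and constant sum games, the stability of a fully mixed equilibrium under best response can be read from the regret of a player who keeps to the equilibrium strategy. That regret decays at least as fast as $e^{-t}$ in negative definite and constant sum games. In positive definite games with small noise, it grows at least as fast as $e^t$ near equilibrium. These bounds do not depend on the noise level, which is why the perturbed and unperturbed dynamics can be treated together.

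The simplification relies on payoffs being linear in the state, as they are in Hopkins' theorem, since that is what gives (8). For monotone population games with nonlinear payoffs, the gap function still proves convergence, while the argument given here does not apply as it stands.
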